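# A short proof of the rank revealing bounds for LU factorization with column and row tournament pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short, self-contained proof of the theorem of Grigori, Cayrols, and Demmel that LU factorization with column and row tournament pivoting, LU_CRTP, reveals the singular values of a matrix and has bounded element growth. As in their analysis, arithmetic is exact and every node of a tournament uses a strong rank revealing QR factorization. The matrix needs only to have rank at least the number $k$ of pivots. The proof completes $k$ selected columns to a square matrix with the same smallest singular value. A tournament then becomes a product of matrices of bounded norm, and the theorem follows from elementary inequalities on singular values. A separate refinement removes a factor $\sqrt2$ per reduction level from the tournament constant.

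**Key words.** Rank revealing, LU and QR factorizations, tournament pivoting, singular values

**AMS subject classifications.** 65F25, 65F55, 15A18

## 1. Introduction

In this paper we consider the accuracy of the truncated LU factorization of a matrix $A\in\mathbb R^{m\times n}$ of rank at least $k$,

$$
\bar A=P_rAP_c=\begin{pmatrix}\bar A_{11}&\bar A_{12}\\ \bar A_{21}&\bar A_{22}\end{pmatrix}
=\begin{pmatrix}I&\\ L&I\end{pmatrix}\begin{pmatrix}\bar A_{11}&\bar A_{12}\\ &S\end{pmatrix},
\tag{1.1}
$$

where $\bar A_{11}$ is $k\times k$, $L=\bar A_{21}\bar A_{11}^{-1}$, and $S=\bar A_{22}-L\bar A_{12}$. Dropping $S$ gives an approximation of rank $k$. The LU_CRTP algorithm of Grigori, Cayrols, and Demmel [5] finds the permutations $P_c$ and $P_r$ by two tournaments. In each of them, small groups of columns or rows compete along a reduction tree, and the winners of a group are chosen by the strong rank revealing QR (RRQR) factorization of Gu and Eisenstat [6] with a parameter $f$.

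The main result of [5], Theorem 3.1 there, states that in exact arithmetic every row of $L$ has 2-norm at most $F_{TP}$, and that

$$
\|S\|_{\max}\le\min\Big((1+F_{TP}\sqrt k)\|A\|_{\max},\ F_{TP}\sqrt{1+F_{TP}^2(m-k)}\,\sigma_k(A)\Big),
\tag{1.2}
$$

$$
1\le\frac{\sigma_i(A)}{\sigma_i(\bar A_{11})},\ \frac{\sigma_j(S)}{\sigma_{k+j}(A)}\le\sqrt{\big(1+F_{TP}^2(n-k)\big)\big(1+F_{TP}^2(m-k)\big)},
\tag{1.3}
$$

for $1\le i\le k$ and $1\le j\le\min(m,n)-k$. The singular values are assumed nonzero, and $F_{TP}=(\sqrt2fk)^h/\sqrt{2k}$, where $h$ bounds the depths of both trees.

The proof in [5] rests on four earlier results:

1. the analysis of tournament pivoting by Demmel, Grigori, Gu, and Xiang [3], which relates the QR factorizations at successive nodes and produces $F_{TP}$;
2. a variant, also from [3], of the singular value bounds of [6], applied once to each tournament;
3. Pan's identity [11] for the Schur complement of an orthogonal matrix;
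4. the CS decomposition.

Later work has broadened the setting. Beaupère and Grigori [1] treat two-dimensional partitions and more general trees. Demmel, Grigori, and Rusciano [4] extend the passage from QR to LU to sketched matrices and rectangular pivot blocks. Damle, Glas, Townsend, and Yu [2] characterize rank revealing pivots with bounded multipliers by near-local maximum volume. To obtain (1.3) from such general criteria, one must still bound the loss incurred in the tournament.

We prove the theorem, including the value of $F_{TP}$, without assuming any of the four results above. Given $k$ columns $C$, we append an orthonormal basis of their orthogonal complement, scaled by $\sigma_k(C)$, and obtain a square matrix $\widehat C$. Its $k$-th singular value is also its smallest. This one property replaces the first result by a three-line lemma, Lemma 2.2, and reduces the second to two matrix products. The third and fourth are not needed. The same argument covers groups of columns of rank less than $k$, which are common for sparse matrices, and removes the factor $m-k$ from (1.2).

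Several ingredients are not new. The quantity that we propagate up the tree is the one introduced in [3]. The scaling matrix $G$ in (3.8) comes from the proof of Theorem 3.2 in [6]. Passing from an orthogonal residual to an interpolation residual, as in (3.7), is a standard step in the analysis of row extraction, see e.g. [7]. The two estimates for the entries of $S$ use the Cauchy–Schwarz inequality as in [5]. Related ideas appear in Indyk, Mahabadi, Oveis Gharan, and Rezaei [9], who show that a selection of locally maximal volume approximately preserves the largest distance to every subspace of dimension $k-1$, and in Schork and Gondzio [12], who append a fixed multiple of the identity to $A$. Our contribution is the use of $\widehat C$ to organize the whole proof, together with Lemmas 2.2 and 4.1.

Sections 2 and 3.1 contain the complete proof, and section 3.2 records what it gives for several block steps. Section 4, which the proof does not need, lowers the constant to $(fk)^h/\sqrt k$ and shows that the strong RRQR condition alone implies no better bound on the rows of $L$.

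## 2. Background

In this section we fix the notation, describe tournament pivoting, and prove the only property of it that we need.

### 2.1. Notation

We write $[M_1,\ M_2]$ and $[M_1;\ M_2]$ for horizontal and vertical concatenation. The 2-norms of row $i$ of $M$, of column $j$ of $M$, and of row $i$ of $M^{-1}$ are $\rho_i(M)$, $\chi_j(M)$, and $\omega_i(M)$. The spectral norm is $\|M\|$, the Frobenius norm is $\|M\|_F$, and the largest absolute value of an entry is $\|M\|_{\max}$. Empty blocks have norm zero, and singular values are in nonincreasing order.

Besides $\|M\|\le\|M\|_F$, we use three textbook inequalities (see e.g. [10, Chapter 3]):

$$
\sigma_i(M_1M_2M_3)\le\|M_1\|\,\sigma_i(M_2)\,\|M_3\|,
\tag{2.1}
$$

$$
\sigma_{k+j}(M_1+M_2)\le\sigma_j(M_1)\quad\text{if }\operatorname{rank}(M_2)\le k,
\tag{2.2}
$$

$$
\|[M_1,\ M_2]\|^2\le\|M_1\|^2+\|M_2\|^2,\quad\text{and likewise for }[M_1;\ M_2].
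\tag{2.3}
$$

By (2.1), passing to a submatrix does not increase any singular value.

### 2.2. Strong rank revealing QR and tournament pivoting

A tournament on a matrix $W$ with $d\ge k$ rows is organized by a rooted tree. Each column of $W$ enters at one node. The *candidates* of a node are the columns that enter there, together with those selected by its children. Every node selects $k$ of its candidates, and the selection of the root is the result.

The *depth* $h$ is the largest number of nodes on a path from a leaf to the root. For $n$ columns, the complete binary tree with $2k$ columns per leaf has $h=\log_2(n/k)$, and the flat tree has $h\le n/k$.

Fix $f\ge1$. A node with candidate matrix $M$ selects the first $k$ columns of $M\Pi$, where $\Pi$ is a permutation such that

$$
M\Pi=Q\begin{pmatrix}R_{11}&R_{12}\\&R_{22}\end{pmatrix},\qquad
(R_{11}^{-1}R_{12})_{ij}^2+\omega_i^2(R_{11})\,\chi_j^2(R_{22})\le f^2\quad\text{for all }i,j.
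\tag{2.4}
$$

Here $Q$ is orthogonal and $R_{11}$ is $k\times k$ and nonsingular. This is the stopping test of strong RRQR [6], and so it is part of the definition of the algorithm. The left side of the inequality is the square of the factor by which the volume of the selection changes when selected column $i$ is exchanged for rejected column $j$. Hence the test can be met whenever $\operatorname{rank}(M)\ge k$, for instance by a selection of maximum volume.

If $M$ has rank $r<k$, a case not treated in [5], then (2.4) has no meaning as written. We let the node apply it with $r$ in place of $k$ and add any $k-r$ other candidates to its selection. All tournaments in this paper follow these rules.

### 2.3. Square completions

For $C\in\mathbb R^{d\times k}$, let $C_\perp\in\mathbb R^{d\times(d-k)}$ have orthonormal columns and satisfy $C^TC_\perp=0$. The *completion* of $C$ is the $d\times d$ matrix

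$$
\widehat C=[\,C,\ \sigma_k(C)\,C_\perp\,].
$$

A different choice of $C_\perp$ multiplies $\widehat C$ on the right by an orthogonal matrix, which affects none of the statements below. The two blocks of $\widehat C$ are orthogonal to each other, so

$$
\sigma_i(\widehat C)=\sigma_i(C)\quad(1\le i\le k),\qquad \sigma_{\min}(\widehat C)=\sigma_k(\widehat C)=\sigma_k(C).
\tag{2.5}
$$

**Lemma 2.1.** *If a node selects $C$, then each of its candidates equals $\widehat Cz$ for some $z$ with $\|z\|\le f\sqrt k$.*

*Proof.* For a selected column, $z$ is a coordinate vector. For rejected column $j$, let $C_\perp$ be the last $d-k$ columns of $Q$ in (2.4), and let $z$ be column $j$ of $[R_{11}^{-1}R_{12};\ R_{22}/\sigma_k(C)]$. Since $1/\sigma_k^2(C)=\|R_{11}^{-1}\|^2\le\sum_i\omega_i^2(R_{11})$, summing (2.4) over $i$ gives $\|z\|^2\le kf^2$. At a node of rank $r<k$, each candidate is a combination of $r$ selected columns with coefficients of absolute value at most $f$, so the same bound holds. □

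The next lemma allows such representations to be composed.

**Lemma 2.2.** *Let $B,C\in\mathbb R^{d\times k}$. If $B=\widehat CZ$, then $\widehat B=\widehat CZ'$ for some $Z'$ with $\|Z'\|\le\sqrt2\,\|Z\|$.*

*Proof.* If $\sigma_k(B)=0$, take $Z'=[Z,\ 0]$. Otherwise (2.1) and (2.5) give $0<\sigma_k(B)\le\sigma_{\min}(\widehat C)\|Z\|$. Hence both blocks of $Z'=[Z,\ \sigma_k(B)\widehat C^{-1}B_\perp]$ have norm at most $\|Z\|$, and (2.3) applies. □

**Corollary 2.3.** *If a tournament of depth $h$ on $W$ selects $C$, then every column of $W$ equals $\widehat Cz$ for some $z$ with*

$$
\|z\|\le F(h):=f\sqrt k\,(\sqrt2fk)^{h-1}=\frac{(\sqrt2fk)^h}{\sqrt{2k}}.
\tag{2.6}
$$

*Proof.* Let $C_1,\dots,C_t=C$, with $t\le h$, be the selections on the path from the node where the column enters to the root. By Lemma 2.1, the column is $\widehat C_1z_1$ with $\|z_1\|\le f\sqrt k$, and $C_s=\widehat C_{s+1}Z_s$ with $\|Z_s\|_F\le fk$. By Lemma 2.2, $\widehat C_s=\widehat C_{s+1}Z_s'$ with $\|Z_s'\|\le\sqrt2fk$. Take $z=Z_{t-1}'\cdots Z_1'z_1$. □

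The values $F(\log_2(n/k))$ and $F(n/k)$ are exactly the constants for binary and flat trees in [5, Corollary 2.4].

## 3. LU_CRTP: bounds on singular values and element growth

In this section we prove the main theorem, which concerns one block step, and then apply it to a sequence of steps.

### 3.1. Rank-$k$ approximation, one block step

The algorithm LU_CRTP$(A,k)$ of [5] determines the permutations in (1.1) as follows.

1. A tournament of depth $h_c$ on $A$ selects $k$ columns, which $P_c$ moves to the front.
2. These columns are factored as $Q_kR_k$, where $Q_k\in\mathbb R^{m\times k}$ has orthonormal columns.
3. A tournament of depth $h_r$ on $Q_k^T$ selects $k$ rows of $Q_k$, which $P_r$ moves to the top. We write $P_rQ_k=[\bar Q_{11};\ \bar Q_{21}]$.

**Theorem 3.1.** *Let $A\in\mathbb R^{m\times n}$ and $1\le k\le\operatorname{rank}(A)$. Set*

$$
F_c=F(h_c),\quad F_r=F(h_r),\quad q_c=\sqrt{1+F_c^2(n-k)},\quad q_r=\sqrt{1+F_r^2(m-k)}.
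$$

*In exact arithmetic, and with tournaments as in section 2.2, LU_CRTP$(A,k)$ produces nonsingular $\bar A_{11}$ and $\bar Q_{11}$. The factorization (1.1) satisfies $L=\bar A_{21}\bar A_{11}^{-1}=\bar Q_{21}\bar Q_{11}^{-1}$ and*

$$
\rho_l(L)\le F_r,
\tag{3.1}
$$

$$
\|S\|_{\max}\le\min\Big((1+F_r\sqrt k)\|A\|_{\max},\ F_c\sqrt{1+F_r^2}\,\sigma_k(A)\Big),
\tag{3.2}
$$

$$
\sigma_i(\bar A_{11})\le\sigma_i(A)\le q_cq_r\,\sigma_i(\bar A_{11}),
\tag{3.3}
$$

$$
\sigma_{k+j}(A)\le\sigma_j(S)\le q_cq_r\,\sigma_{k+j}(A),
\tag{3.4}
$$

*for all $1\le l\le m-k$, $1\le i\le k$, and $1\le j\le\min(m,n)-k$.*

*Proof.* Let $C=[\bar A_{11};\ \bar A_{21}]$ and $\sigma=\sigma_k(C)\le\sigma_k(A)$. Permuting rows takes completions to completions, so Corollary 2.3 for the column tournament gives

$$
\bar A=\widehat C\,T,\qquad T=\begin{pmatrix}I&X\\&Y\end{pmatrix},\qquad \chi_p([X;\ Y])\le F_c\quad\text{for all }p.
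\tag{3.5}
$$

By (2.3), $\|T\|^2\le1+\|X\|_F^2+\|Y\|_F^2\le q_c^2$.

The row tournament selects the square matrix $\bar Q_{11}^T$, which is its own completion. Corollary 2.3 therefore gives a matrix $L$ that satisfies $\bar Q_{21}=L\bar Q_{11}$ and (3.1). Multiplying by $R_k$, we obtain $C=[I;\ L]\bar A_{11}$. Both $[I;\ L]$ and $N=[-L,\ I]$ have norm at most $q_r$, by (2.3).

*Leading singular values.* By (2.1) and (2.5),

$$
\sigma_i(A)\le q_c\,\sigma_i(\widehat C)=q_c\,\sigma_i(C)\le q_cq_r\,\sigma_i(\bar A_{11}).
\tag{3.6}
$$

Since $\bar A_{11}$ is a submatrix of $\bar A$, this proves (3.3). The case $i=k$ shows that $\sigma>0$ and that $\bar A_{11}=\bar Q_{11}R_k$ is nonsingular. Hence $\bar Q_{11}$ is nonsingular, and $L$ is given by the two stated formulas.

*Trailing singular values.* We have $N\bar A=[0,\ S]$ and $NC=0$. Multiplying (3.5) by $N$ thus gives

$$
S=\sigma NC_\perp Y.
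\tag{3.7}
$$

To bound the singular values of $Y$, set

$$
G=\begin{pmatrix}\|Y\|I_k&-X\\&I\end{pmatrix},\qquad\text{so that}\qquad
\widehat C^{-1}\bar AG=TG=\begin{pmatrix}\|Y\|I_k&\\&Y\end{pmatrix}.
\tag{3.8}
$$

The $(k+j)$-th singular value of the last matrix is $\sigma_j(Y)$. Also $\|\widehat C^{-1}\|=1/\sigma$ by (2.5), and $\|G\|^2\le\|Y\|^2+\|X\|^2+1\le q_c^2$ by (2.3). Applying (2.1) to (3.7) and then to (3.8), we get

$$
\sigma_j(S)\le q_r\,\sigma\,\sigma_j(Y)\le q_rq_c\,\sigma_{k+j}(A).
$$

The lower bound in (3.4) follows from (2.2), because $\bar A-\operatorname{diag}(0,S)=[I;\ L][\bar A_{11},\ \bar A_{12}]$ has rank $k$.

*Element growth.* The Cauchy–Schwarz inequality, applied to $S=\bar A_{22}-L\bar A_{12}$ and to (3.7), gives

$$
|S_{lp}|\le\|A\|_{\max}+\rho_l(L)\sqrt k\,\|A\|_{\max},\qquad
|S_{lp}|\le\sigma\,\rho_l(N)\,\chi_p(Y)\le\sigma_k(A)\sqrt{1+F_r^2}\,F_c.
$$

This proves (3.2). □

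Replacing $F_c$ and $F_r$ by their common upper bound $F_{TP}$ gives every assertion of [5, Theorem 3.1]. In particular (3.2) implies (1.2), since $m-k\ge1$ whenever $S$ is nonempty.

The proof uses the tournaments only through the conclusion of Corollary 2.3 for the rejected columns. For a selection of full rank, that conclusion is inequality (2.5) of [5]. The theorem therefore also holds with any smaller constants for which that inequality is true.

### 3.2. Rank-$K$ approximation, several block steps

Larger ranks are handled by iteration, as in [5, Theorem 3.2]. Let $S_0=A$, and let $U_{tt}$ and $S_t$ be the pivot block and the Schur complement produced by LU_CRTP$(S_{t-1},k)$. Let $F=F(h)$, where $h$ bounds the depths of all the tournaments, and put

$$
q_t=\sqrt{\big(1+F^2(n-tk)\big)\big(1+F^2(m-tk)\big)},\qquad \pi_t=q_1\cdots q_t,\qquad\pi_0=1.
$$

**Corollary 3.2.** *If $t\ge1$ and $K=tk\le\operatorname{rank}(A)$, then the rows of the multiplier block of step $t$ have norm at most $F$, and*

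$$
\sigma_{K+j}(A)\le\sigma_j(S_t)\le\pi_t\,\sigma_{K+j}(A),\qquad
\frac1{\pi_{t-1}}\le\frac{\sigma_{K-k+i}(A)}{\sigma_i(U_{tt})}\le q_t,
\tag{3.9}
$$

$$
\|S_t\|_{\max}\le\min\Big((1+F\sqrt k)^t\|A\|_{\max},\ F\sqrt{1+F^2}\,\pi_{t-1}\,\sigma_K(A)\Big),
\tag{3.10}
$$

*for $1\le i\le k$ and $1\le j\le\min(m,n)-K$.*

*Proof.* Each step lowers the rank by exactly $k$, so Theorem 3.1 applies to $S_0,\dots,S_{t-1}$ and bounds the multipliers. Iterating (3.4) gives the first part of (3.9), and iterating the first bound of (3.2) gives the first bound of (3.10). For the remaining bounds, apply (3.3) and the second bound of (3.2) to $S_{t-1}$, and use $\sigma_{K-k+i}(A)\le\sigma_i(S_{t-1})\le\pi_{t-1}\sigma_{K-k+i}(A)$. □

Every nonzero entry of the block upper triangular factor is an entry of one of $S_0,\dots,S_t$, so the first bound in (3.10) holds for that whole factor. In [5, (3.15)] a bound proportional to $\sigma_K(A)$ is also stated for the whole factor. We claim it only for the trailing block. The matrix $A=\operatorname{diag}(\mu,1,1,1)$, with $k=K=2$ and $\mu\to\infty$, shows that this restriction is necessary.

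## 4. A sharp constant for tournament pivoting

Lemma 2.2 suffices for the constants of [5]. In this section we show that one more observation removes the factor $\sqrt2$ from (2.6).

**Lemma 4.1.** *The matrix $Z'$ constructed in Lemma 2.2 also satisfies $\|Z'\|\le\|Z\|_F$.*

*Proof.* This is clear if $\sigma_k(B)=0$. Otherwise $Z'=\widehat C^{-1}\widehat B$. By (2.5), the left singular subspace of $\widehat C$ for the singular value $\sigma_k(C)$ has dimension at least $d-k+1$, so it meets the range of $B$ nontrivially. Hence there is a unit vector $v$ with

$$
\|Zv\|=\|\widehat C^{-1}Bv\|=\|Bv\|/\sigma_k(C).
$$

The columns of $M=[Bv,\ \sigma_k(B)B_\perp]$ are mutually orthogonal, and none is longer than the first. Thus $\|M\|=\|Bv\|$ and $\|\widehat C^{-1}M\|\le\|Zv\|$. Extend $v$ to an orthogonal matrix $[V,\ v]$ of order $k$. By orthogonal invariance and (2.3),

$$
\|Z'\|^2=\|[ZV,\ \widehat C^{-1}M]\|^2\le\|ZV\|_F^2+\|Zv\|^2=\|Z\|_F^2.\qquad\square
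$$

**Theorem 4.2.** *Corollary 2.3, Theorem 3.1, and Corollary 3.2 remain true when $F(h)$ is replaced by*

$$
F_*(h)=\frac{(fk)^h}{\sqrt k}=2^{-(h-1)/2}F(h).
$$

*For every $k$, $h$, and $f\ge1$, no smaller constant is valid in (2.6) or (3.1) for all binary tournaments of depth $h$ whose selections satisfy (2.4).*

*Proof.* In the proof of Corollary 2.3, Lemma 4.1 gives $\|Z_s'\|\le fk$. This proves the first assertion.

For the second, let $e\in\mathbb R^k$ be the vector of ones and let $E=f(ee^T-\varepsilon I)$, with $0<\varepsilon<1$. Then $E$ is nonsingular and $\|E\|_{\max}\le f$. Put $C_s=E^{h-s}$. Let the $k\times2^hk$ matrix $W$ consist of $C_0$ followed by $2^{s-1}$ copies of $C_s$ for $s=1,\dots,h$.

Since $d=k$, condition (2.4) says only that the rejected candidates have coefficients of absolute value at most $f$ in the selected basis. A node off the leftmost path of the binary tree receives $[C_s,\ C_s]$ for some $s$, and may select $C_s$. The $s$-th node on the leftmost path, counted from the leaf, receives $[C_{s-1},\ C_s]=[C_sE,\ C_s]$, and may also select $C_s$. The root then selects $C_h=I$. The coefficient vector of the first column of $W$ is the first column of $E^h$. As $\varepsilon\to0$ it tends to $f^hk^{h-1}e$, which has norm $F_*(h)$.

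For (3.1), take $A=[W^T,\ 0]$ with $n=2k$ columns. The column tournament selects the columns of $W^T$, so $Q_k^T$ is $W$ multiplied on the left by a nonsingular matrix. This multiplication changes none of the coefficients. The row tournament may therefore make the selections above, and then the transpose of the first column of $E^h$ is a row of $L$. □

For a binary tree on $n$ columns, $F_*$ is smaller than the constant of [5] by a factor $\sqrt{n/(2k)}$. In the last example $n$ is fixed while $h$ is arbitrary. This shows why $F_{TP}$, which [5] writes in terms of $n$, must be understood as a bound for the row tree as well as the column tree.

## 5. Conclusions and future work

In this paper we have derived the bounds on singular values and element growth for LU_CRTP directly from the stopping test of strong RRQR. Once the selected columns are completed to a square matrix, the tournament bound is a product of norms, and the factorization is controlled by the two identities (3.5) and (3.7).

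The sharpness statement of Theorem 4.2 concerns the tournament constant over all selections allowed by (2.4). It does not assert that the factor $q_cq_r$ is sharp, or that a particular implementation, such as one started from QR with column pivoting, makes the worst selections. We leave both questions open.
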